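# A study of the exact threshold for model selection with stationary errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the nonzero coefficients of a sparse linear regression must be for consistent model selection when the errors form a stationary ergodic process. The design is Gaussian, its columns may be serially correlated, and the number of variables may greatly exceed the sample size. The errors need only a logarithmic moment. They need no mixing rate, density or parametric form.

The threshold is the larger of two explicit terms, governed by the Fisher information rate and by the entropy rate of the errors. Below it, the worst-case probability of correct selection tends to zero for every procedure, even if the error law is known. Above it, one procedure is consistent for every error law. Ignorance of the dependence therefore costs nothing, not even a constant factor. We also find the exact threshold of the covariance-weighted Lasso in the sparse regime, and show that it is optimal if and only if the errors are Gaussian. The main new tool is a Langevin coupling, which replaces the large deviation theory that general ergodic processes lack.

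## 1 Introduction

Consider the linear model

$$Y=X\beta+\epsilon, \tag{1}$$

where $X$ is an $n\times M$ matrix with columns $X_1,\dots,X_M$, and $\epsilon=(\epsilon_1,\dots,\epsilon_n)^\top$ is a stretch of a stationary process. Let $S=\{j:\beta_j\ne0\}$. We suppose that $\beta$ belongs to

$$\mathcal B(k,a)=\{\beta\in\mathbb R^M:\ |S|=k,\ \ |\beta_j|\ge a\text{ for all }j\in S\}.$$

A selector $\hat S$ is consistent if $\mathbb P(\hat S=S)\to1$ uniformly over this class.

Bunea and Gupta, see [8], select variables with the weighted Lasso

$$\hat\beta=\arg\min_b\ \frac1n(Y-Xb)^\top W(Y-Xb)+2\lambda\|b\|_1, \tag{2}$$

where $W$ is the inverse of the error covariance matrix $\Sigma_n$. They give sufficient conditions for consistency under weak dependence. They also argue that weighting helps, and that $\Sigma_n$ may be replaced by an estimate. Three questions lie behind their work. How much signal does selection require when the errors are dependent? Does it require more when the dependence is unknown? Is (2) the best way to use the dependence?

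We answer these questions for Gaussian designs. Put

$$t_n=\frac{\sqrt{2\log k}+\sqrt{2\log M}}{\sqrt n},\qquad R=\lim\frac{k\log(M/k)}n .$$

The critical signal $a_*$ is given by

$$a_*^2=\max\Big\{\frac{t_n^2}{\mathcal J},\ \frac{P_R}{k}\Big\}, \tag{3}$$

whether or not the error law is known. Here $\mathcal J$ is a Fisher information rate, and $P_R$ is the signal power that raises the entropy rate of the errors by $R$. Both are defined in Section 1.1.

For independent Gaussian errors, Wainwright (2009), see [27], found the sample size at which the Lasso starts to recover signs. The boundary $t_n$ appears in Genovese et al. (2012), see [16], and, for the sequence model, in Butucea et al. (2018), see [9]. Ndaoud and Tsybakov (2020), see [21], gave a two-step selector that matches exhaustive search up to constants. Conditions of Shannon type, like the second term of (3), were obtained for independent observations by Jin, Kim and Rao (2011), Scarlett and Cevher (2017), and Reeves, Xu and Zadik (2019), see [19], [24] and [23]. Chaabouni and Gamarnik (2026), see [10], treat errors with unequal variances.

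For dependent data, rates and sufficient conditions for the Lasso are given by Basu and Michailidis (2015), Wu and Wu (2016), Wong, Li and Tewari (2020), and Adamek, Smeekes and Wilms (2023), see [5], [29], [28] and [1]. Nobari and Gibberd (2024), see [22], study (2) with estimated weights. These papers impose quantitative dependence conditions and do not identify the threshold. We know of no earlier sharp threshold for a general class of dependent non-Gaussian errors, even with a known law.

In fixed dimension, adaptation to an unknown density of independent errors or innovations is classical; see Bickel (1982) [6] and Drost, Klaassen and Werker (1997) [13]. Feng et al. (2024), see [15], choose the estimating function by score matching. Our choice rests on the same variational principle.

In Section 2 we prove that selection is impossible below (3). The difficulty is that the competing models are produced by events of probability about $1/M$, and the ergodic theorem says nothing about likelihood ratios on such events. In Section 3 we construct a selector that attains (3), and compare it with (2). Section 4 contains concluding remarks, and the Appendices contain the auxiliary results.

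Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $C$ is a constant that may change, and "w.h.p." means with probability tending to one.

### 1.1 Two information rates

Let $(\epsilon_t)_{t\in\mathbb Z}$ be stationary and ergodic, with $\mathbb E\log(1+|\epsilon_0|)<\infty$. Let $(Z_t)$ be an independent centred stationary Gaussian process with summable autocovariance $\gamma$ and $\gamma(0)=1$. We assume that $g(\omega)=\sum_s\gamma(s)e^{is\omega}$ takes values in $[g_-,g_+]$, with $g_->0$. The eigenvalues of $\Gamma=(\gamma(s-t))_{s,t\le n}$ lie in the same interval.

Let $\mathcal C$ be the class of smooth functions $\psi(y_{-m},\dots,y_m)$, $m\ge0$, that are bounded and have bounded derivatives. Write $\psi_t=\psi(\epsilon_{t-m},\dots,\epsilon_{t+m})$ and define

$$d(\psi)=\sum_s\gamma(s)\,\mathbb E\,\partial_s\psi(\epsilon),\qquad v(\psi)=\sum_s\gamma(s)\,\mathbb E\,\psi_0\psi_s,\qquad \mathcal J=\sup_{v(\psi)>0}\frac{d(\psi)^2}{v(\psi)} .$$

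The spectral representation gives $g_-\mathbb E\psi_0^2\le v(\psi)\le g_+\mathbb E\psi_0^2$. The choice $\psi=\tanh y_0$ shows that $\mathcal J\in(0,\infty]$. This is a process version of Huber's definition of Fisher information, see [18]. When $\Gamma=I$, it is the mean Fisher information of $\epsilon_0$ given all the other errors.

Let $h(\tau)$ be the differential entropy rate of $\epsilon+\sqrt\tau Z$. We allow $h(0)=-\infty$, which is its value if some finite-dimensional density does not exist. Define

$$P_R=\inf\{\tau>0:\ h(\tau)-h(0)>R\}.$$

For $\tau>0$ we have $\frac12\log(2\pi e\tau g_-)\le h(\tau)<\infty$, the upper bound coming from the logarithmic moment. If $Z'$ is an independent copy of $Z$, then $h(\tau+s)-h(\tau)$ is the mutual information rate between $Z'$ and $\epsilon+\sqrt\tau Z+\sqrt sZ'$. It is nonnegative, and nonincreasing in $\tau$ by data processing. So $h$ is concave on $(0,\infty)$ and tends to infinity. It is therefore continuous and strictly increasing there, and $h\ge h(0)$.

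The process $V=\epsilon+\sqrt\tau Z$ is ergodic because $Z$ is mixing. If $h(\tau)$ is finite and $p_{n,\tau}$ is the density of $(V_1,\dots,V_n)$, the theorem of Barron, see [4], gives

$$-\tfrac1n\log p_{n,\tau}(V_1,\dots,V_n)\to h(\tau)\quad\text{almost surely}. \tag{4}$$

## 2 Results concerning model selection when the error law is known

The following assumptions hold in the rest of the paper.

**Assumption 2.1.** The errors are stationary and ergodic, their law does not depend on $n$, and $\mathbb E\log(1+|\epsilon_0|)<\infty$.

**Assumption 2.2.** The columns of $X$ are independent $N(0,\Gamma)$ vectors, independent of the errors.

**Assumption 2.3.** As $n\to\infty$, we have $M\to\infty$, $\log M=o(n)$, $1\le k\le M^{1-c_0}$ for some $c_0>0$, and $k\log(M/k)/n\to R\in[0,\infty)$.

In particular $k\log M=O(n)$ and $k=o(n)$.

**Theorem 2.1.** *Suppose that $\limsup a^2/t_n^2<1/\mathcal J$ or that $\limsup ka^2<P_R$. Then every sequence of selectors, which may depend on the error law, satisfies*

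$$\inf_{\beta\in\mathcal B(k,a)}\mathbb P(\hat S=S)\to0 .$$

**Proof.** Increasing $a$ shrinks $\mathcal B(k,a)$, and an infimum is at most an average. So it suffices to draw $S$ uniformly among the sets of size $k$, put $\beta=a\mathbf 1_S$, and prove the two propositions below for this prior. ∎

**Proposition 2.1.** *If $\mathcal J<\infty$ and $a=(1-\delta)t_n/\sqrt{\mathcal J}$ with $0<\delta<1$, then $\mathbb P(\hat S=S)\to0$.*

**Remark.** Exchanging $j\in S$ for $l\notin S$ turns the residual $\epsilon$ into $\epsilon+aX_j-aX_l$. We need many pairs for which this vector is nearly as likely as $\epsilon$. Lemma B.2 provides a change of measure under which it has exactly the law of $\epsilon$, and divides the cost of that change between the two columns. We then count pairs as in the mutual covering lemma of El Gamal and van der Meulen, see [14].

**Proof.** Passing to a subsequence, assume that $\log k/\log M\to\vartheta$. Put

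$$x_1=\frac{\sqrt\vartheta}{1+\sqrt\vartheta},\qquad x_2=1-x_1,\qquad \mu^2=na^2\mathcal J .$$

Then

$$\tfrac12x_1^2\mu^2=\big((1-\delta)^2\vartheta+o(1)\big)\log M,\qquad \tfrac12x_2^2\mu^2=\big((1-\delta)^2+o(1)\big)\log M .$$

Take $p,Q,F,F_1,F_2$ from Lemma B.2. Replacing the law of $\epsilon$ by $p$ changes every probability by at most $1/n$, so we assume $\epsilon\sim p$. By the lemma, the set of triples

$$G=\Big\{(y,u,v):\ F_1\le k^{1-\delta},\ \ F_2\le M^{1-\delta},\ \ F\le(kM)^{1-\delta},\ \ \frac{p(y+au+av)}{p(y)}\ge M^{-\delta/2}\Big\}$$

satisfies $Q(G)\to1$.

Let $\phi=F\mathbf 1_G$. Let $\phi_1(y,u)$, $\phi_2(y,v)$ and $\phi_0(y)$ be its averages over the omitted arguments under $N(0,\Gamma)$. Each has mean $Q(G)$ under $p\otimes N(0,\Gamma)^{\otimes2}$. Define

$$N=\frac1{k(M-k)}\sum_{j\in S,\ l\notin S}\phi(\epsilon,X_j,-X_l).$$

Grouping the terms of $(N-1)^2$ by the indices they share gives

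$$\mathbb E(N-1)^2\le\mathbb E(\phi_0-1)^2+\frac{\mathbb E(\phi_1-1)^2}{k}+\frac{\mathbb E(\phi_2-1)^2}{M-k}+\frac{\mathbb E(\phi-1)^2}{k(M-k)} .$$

Since $\phi_0\le1$, the first term is at most $1-Q(G)$. The last two terms tend to zero because $\phi_2\le M^{1-\delta}$ and $\phi\le(kM)^{1-\delta}$. If $\vartheta>0$, the second term is at most $(1+k^{1-\delta})/k\to0$. If $\vartheta=0$, then $\phi_1\le F_1=1$, and the second term is at most $1-Q(G)$.

Thus $N\ge1/2$ w.h.p. On this event at least $M^\delta/4$ of the triples $(\epsilon,X_j,-X_l)$ belong to $G$. Each gives a different model whose likelihood is at least $M^{-\delta/2}$ times that of $S$. The posterior probability $\pi(S)$ of the true model is then at most $\eta=4M^{-\delta/2}$. Finally,

$$\mathbb P\big(\hat S=S,\ \pi(S)\le\eta\big)=\mathbb E\big[\pi(\hat S)\mathbf 1\{\pi(\hat S)\le\eta\}\big]\le\eta\to0. \qquad ∎$$

**Proposition 2.2.** *If $ka^2=P$ with $0<P<P_R$, then $\mathbb P(\hat S=S)\to0$.*

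**Proof.** We use the information spectrum argument, see [25]. Since $h$ is strictly increasing, there is $R'$ with $h(P)-h(0)<R'<R$. In particular $h(0)$ is finite. The pair $(\epsilon,Y)$ has the law of $(\epsilon,\epsilon+\sqrt PZ)$. By (4), the event $p_{n,0}(\epsilon)\le e^{nR'}p_{n,P}(Y)$ holds w.h.p. The probability that it holds and that $\hat S=S$ is at most

$$\binom Mk^{-1}\sum_{|A|=k}\mathbb E\int\mathbf 1\{\hat S(X,y)=A\}\,e^{nR'}p_{n,P}(y)\,dy\le\binom Mk^{-1}e^{nR'}\to0. \qquad ∎$$

## 3 Results concerning model selection when the error law is unknown

### 3.1 Study of a selector that attains the threshold

List the pairs $(m,\psi)$ in which $\psi(y_{-m},\dots,y_m)$ is a real trigonometric polynomial with rational coefficients and frequencies. Arrange that each pair occurs infinitely often, and call the $l$th entry $\psi^{(l)}$.

Every function in $\mathcal C$, together with its first derivatives, is a bounded pointwise limit of such polynomials: cut it off, extend it periodically and take Fejér means. Hence, for every error law, the supremum defining $\mathcal J$ may be taken over the list.

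For $y\in\mathbb R^n$, let $\Psi(y)_t=\psi(y_{t-m},\dots,y_{t+m})$ if $m<t\le n-m$, and $\Psi(y)_t=0$ otherwise. Write $D\Psi$ for the Jacobian, and put

$$d_n(y)=\tfrac1n\operatorname{tr}\big(\Gamma D\Psi(y)\big),\qquad v_n(y)=\tfrac1n\Psi(y)^\top\Gamma\,\Psi(y).$$

For fixed $\psi$, both functions have Lipschitz constant $O(n^{-1/2})$. By the ergodic theorem,

$$d_n(y)\xrightarrow{P}d(\psi)\quad\text{and}\quad v_n(y)\xrightarrow{P}v(\psi)\qquad\text{whenever }\|y-\epsilon\|=o_P(\sqrt n). \tag{5}$$

We also need a substitute for the likelihood. Let $c$ be the standard Cauchy density. For $\psi=\psi^{(l)}$, let $\kappa=\log\int e^{\psi}c^{\otimes(2m+1)}$ and

$$q_l(y)=\prod_{t=1}^nc(y_t)\,\exp\Big\{\frac1{2m+1}\sum_{m<t\le n-m}\big(\Psi(y)_t-\kappa\big)\Big\}.$$

Hölder's inequality over the residue classes of $t$ modulo $2m+1$ gives $\int q_l\le1$.

Put $L=\log\log M$. Let $q$ be the maximum of those $q_l$ for which $l\le L$ and $1+\max_s\|\partial_s\psi^{(l)}\|_\infty\le L$. Then $\int q\le L$, and $\log q$ is $L\sqrt n$-Lipschitz.

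The selector has three steps.

**Step 1 (screening).** If $R=0$, put $S_0=\emptyset$. Otherwise, let $S_0$ be the support of a maximizer of $q(Y-Xb)$ over vectors with at most $k$ nonzero entries.

**Step 2 (robust Lasso).** With $\ell(x)=\sqrt{1+x^2}$ and $\lambda_0=4\sqrt{g_+\log M/n}$, let $\tilde\beta$ minimize

$$\frac1n\sum_{t=1}^n\ell\big((Y-Xb)_t\big)+\lambda_0\sum_{j\notin S_0}|b_j| .$$

**Step 3 (thresholding).** For each $\psi^{(l)}$ with $l\le L$, compute $\hat d=d_n(Y-X\tilde\beta)$, $\hat v=v_n(Y-X\tilde\beta)$ and $\hat\sigma=\sqrt{\hat v}/\hat d$. Take the first $l$ for which

$$\hat d\ge1/l,\qquad \hat v\ge1/l,\qquad (1+2/l)\,\hat\sigma\,t_n\le a. \tag{6}$$

If there is none, output $\emptyset$. Otherwise put

$$\lambda=(1+1/l)\,\hat\sigma\sqrt{2\log M/n},\qquad T(b)=b+\frac{X^\top\Psi(Y-Xb)}{n\hat d}.$$

Let $H_\lambda$ set to zero all coordinates of modulus less than $\lambda$. Start from $b^0=H_\lambda(\tilde\beta)$ and iterate $b^{i+1}=H_\lambda(T(b^i))$. The output $\hat S$ is the support after $\lceil\log_2n\rceil$ iterations.

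**Note.** Step 1 is a form of minimum entropy decoding, see Csiszár [11] and Ziv [30]. The consistency of a robust Lasso under arbitrary noise independent of the design is studied by d'Orsi et al., see [12]. Step 3 is a nonlinear version of iterative hard thresholding, see Blumensath and Davies [7]. When $R=0$ no search over models is involved.

**Theorem 3.1.** *Suppose that $\liminf a^2/t_n^2>1/\mathcal J$ and, if $R>0$, that $\liminf ka^2>P_R$. Then the selector above, which does not depend on the error law, satisfies*

$$\inf_{\beta\in\mathcal B(k,a)}\mathbb P(\hat S=S)\to1 .$$

*The same holds for the event that the last iterate has the signs of $\beta$.*

**Proof.** Fix an arbitrary sequence $\beta\in\mathcal B(k,a)$. Propositions 3.1, 3.2 and 3.3 treat the three steps in turn, under the hypotheses of the theorem. ∎

**Proposition 3.1.** $|S_0\,\triangle\,S|\log M=o_P(n)$.

**Proof.** This is immediate if $R=0$, so let $R>0$. Since $|S_0|\le k$ and $k\log M=O(n)$, it suffices to show that $|S\setminus S_0|<\delta k$ w.h.p. for each $\delta\in(0,1)$.

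Fix $P$ with $P_R<P<\liminf ka^2$, and put $\alpha(\tau)=\min(1,\tau/P)$. There are a finite $H>h(0)$ and $\eta>0$ such that

$$h(\tau)\ge H+R\,\alpha(\tau)+6\eta\qquad\text{for all }\tau\ge\delta P. \tag{7}$$

This is clear if $h(0)=-\infty$. Otherwise, concavity gives $h(\tau)-h(0)\ge\alpha(\tau)\,(h(P)-h(0))$, and $h(P)-h(0)>R$.

*The true model.* By the ergodic theorem,

$$\tfrac1n\log q_l(\epsilon)\to\mathbb E\log c(\epsilon_0)+\frac{\mathbb E\psi_0-\kappa}{2m+1}.$$

By the Donsker–Varadhan formula, the supremum of $\mathbb E\psi_0-\kappa$ for fixed $m$ is the relative entropy of $(\epsilon_{-m},\dots,\epsilon_m)$ with respect to $c^{\otimes(2m+1)}$. So the supremum of these limits over $l$ is $-h(0)$. It follows that $\log q(\epsilon)>-nH$ w.h.p.

*Reduction to a lattice.* Suppose that the maximizer misses at least $\delta k$ true variables. Write it as $\beta-u+w$, with $u$ supported in $S$ and $w$ supported outside $S$. Each missed variable contributes at least $P/k$ to $\|u\|^2$, and there are no more false variables than missed ones. Hence

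$$\|u\|^2\ge\delta P,\qquad |\operatorname{supp}w|\le k\,\alpha(\|u\|^2). \tag{8}$$

Round the coordinates of $u$ and $w$ away from zero, to multiples of $1/(L^2\sqrt{2k})$. This preserves (8). Since $k\log M=O(n)$, w.h.p. all submatrices of $X$ with $2k$ columns have norm at most $C\sqrt n$. The rounding then changes $\log q$ by at most $Cn/L$. So it suffices to show that w.h.p. no lattice pair satisfying (8) has

$$q(\epsilon+Xu-Xw)\ge e^{-n(H+\eta)}. \tag{9}$$

For a given support of size $2k$, a ball of radius $\rho\ge1$ contains at most $(CL^2\rho)^{2k}$ lattice points.

*Large vectors.* If $\|u-w\|\ge\rho$, the density of $X(u-w)$ is at most $(2\pi g_-\rho^2)^{-n/2}$. The left side of (9) then has mean at most $L(2\pi g_-\rho^2)^{-n/2}$. There are $e^{O(n)}$ supports, and $k\log L=o(n)$. By Markov's inequality, the probability that (9) holds somewhere in the shell $\rho\le\|u-w\|<2\rho$ is at most $(C/\sqrt\rho)^n$. Summing over dyadic shells, we may restrict attention to $\|u-w\|\le B$ for a constant $B$.

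*Averaging over the false variables.* Write $q^{(s)}$ for the convolution of $q$ with $N(0,s\Gamma)$. Its logarithm is also $L\sqrt n$-Lipschitz. We claim that w.h.p., for all remaining pairs,

$$\log q^{(s)}(\epsilon+Xu)\le-n\big(h(\tau)-3\eta\big),\qquad\text{where }\tau=\|u\|^2,\ s=\|w\|^2. \tag{10}$$

Cover $[\delta P,B^2]$ by finitely many intervals on each of which $h$ varies by at most $\eta$. Consider the values of $\tau$ in one interval, with left endpoint $\tau_0$. On the lattice, $s+\tau-\tau_0$ takes $O(kL^4)$ values. Let $\bar q$ be the sum of the corresponding convolutions of $q$, so that $\int\bar q\le e^{o(n)}$.

Put $V=\epsilon+\sqrt{\tau_0}Z$. Markov's inequality for $\bar q(V)/p_{n,\tau_0}(V)$, together with (4), gives

$$\log\bar q(V)\le-nh(\tau_0)+o_P(n).$$

Given $\epsilon$, the left side has variance $O(L^2n)=o(n^2)$ by the Gaussian Poincaré inequality. Its conditional mean therefore obeys the same bound.

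The vector $Xu$ is distributed as $\sqrt{\tau_0}Z+\sqrt{\tau-\tau_0}Z'$. Jensen's inequality in $Z'$ gives

$$\mathbb E\big[\log q^{(s)}(\epsilon+Xu)\,\big|\,\epsilon\big]\le\mathbb E\big[\log\bar q(V)\,\big|\,\epsilon\big]\le-nh(\tau_0)+o_P(n),$$

where the remainder does not depend on $(u,s)$. By Gaussian concentration, $\log q^{(s)}(\epsilon+Xu)$ exceeds its conditional mean by $n\eta$ with probability at most $\exp(-n/(CL^2))$. There are $\exp(O(k\log L))$ pairs $(u,s)$, and $kL^2\log L=o(n)$. This proves (10).

*Counting the false variables.* The event (10) depends only on $(\epsilon,X_S)$. Given these, $Xw\sim N(0,s\Gamma)$, so the left side of (9) has conditional mean $q^{(s)}(\epsilon+Xu)$. By (7) and (10), the conditional probability of (9) is at most $\exp\{-n(R\alpha(\tau)+2\eta)\}$.

For a given $u$, write $\alpha=\alpha(\tau)$. The number of admissible $w$ is at most

$$\Big(\frac{eM}{\alpha k}\Big)^{\alpha k}e^{o(n)}\le e^{nR\alpha+o(n)} .$$

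There are $e^{o(n)}$ choices of $u$, and the union bound completes the proof. ∎

**Proposition 3.2.** $\|\tilde\beta-\beta\|=o_P(1)$ *and* $\|X(\tilde\beta-\beta)\|=o_P(\sqrt n)$.

**Proof.** Let

$$\mathcal L(\Delta)=\frac1n\sum_t\big[\ell(\epsilon_t-(X\Delta)_t)-\ell(\epsilon_t)\big],\qquad \zeta=\frac1nX^\top\ell'(\epsilon).$$

Given $\epsilon$, the coordinates of $\zeta$ are centred Gaussian with variance at most $g_+/n$. Hence $\|\zeta_S\|=o_P(1)$, and $\|\zeta\|_\infty\le\lambda_0/2$ w.h.p.

Consider any $\Delta$ with $\|\Delta\|\le1$ such that the criterion of Step 2 is no larger at $\beta+\Delta$ than at $\beta$. By Proposition 3.1,

$$\mathcal L(\Delta)+\lambda_0\|\Delta_{S^c}\|_1\le\lambda_0\sqrt{|S_0\triangle S|}=o_P(1). \tag{11}$$

Convexity gives $\mathcal L(\Delta)\ge-\zeta^\top\Delta\ge-\|\zeta_S\|-\frac12\lambda_0\|\Delta_{S^c}\|_1$. Thus $\lambda_0\|\Delta_{S^c}\|_1=o_P(1)$, uniformly over such $\Delta$. So, w.h.p., they all lie in the set $\mathcal K(w_n)$ of Lemma A.1, for some deterministic $w_n\to0$.

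Suppose $\|\tilde\beta-\beta\|>\delta$ for a fixed $\delta\in(0,1)$. By convexity, there is such a $\Delta$ of norm $\delta$. Lemma A.1(i) and the ergodic theorem give

$$\mathcal L(\Delta)=\mathbb E\big[\ell(\epsilon_0+\delta Z_0)-\ell(\epsilon_0)\big]+o_P(1).$$

The expectation is finite because $\ell$ is Lipschitz, and positive because $\ell$ is strictly convex. This contradicts (11) and proves the first claim.

It follows that $\tilde\beta-\beta\in\mathcal K(w_n)$ w.h.p. The second claim is then Lemma A.1(ii) with $D=I$. ∎

**Proposition 3.3.** *W.h.p. the last iterate of Step 3 has the support and signs of $\beta$.*

**Proof.** Some polynomial in the list has $d>0$, $v>0$ and $v/d^2<\liminf a^2/t_n^2$. It occurs infinitely often. By (5) and Proposition 3.2, some fixed index therefore satisfies (6) w.h.p.

Consequently it suffices to fix $l$ with $d=d(\psi^{(l)})>0$ and $v=v(\psi^{(l)})>0$, and to work on the event that $l$ is chosen. Put $\sigma=\sqrt v/d$.

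Choose $w_n\to0$ so slowly that

$$\|\tilde\beta-\beta\|=o_P(w_n),\qquad \sqrt{k/n}=o(w_n),\qquad m_n:=\lfloor w_nn/\log M\rfloor\to\infty .$$

Let $\mathcal N$ be the set of $b$ with $\|b-\beta\|\le w_n$ and at most $m_n$ nonzero entries outside $S$. By Lemma A.2, there is $\eta_n\to0$ such that w.h.p.

$$\|(T(b)-T(b'))_A\|\le\eta_n\|b-b'\|\qquad\text{for all }b,b'\in\mathcal N\text{ and }|A\setminus S|\le m_n. \tag{12}$$

*The oracle estimate.* We have $\|(T(\beta)-\beta)_S\|=O_P(\sqrt{k/n})$. By (12), the map $b\mapsto T(b)_S$ is w.h.p. a contraction of the ball of radius $w_n$ about $\beta$ in $\mathbb R^S$. So the equation

$$X_S^\top\Psi\big(\epsilon-X_S(b-\beta)\big)=0$$

has a unique solution $\beta^o$ in that ball, and

$$\|\beta^o-\beta\|\le(1+o_P(1))\,\frac{\|X_S^\top\Psi(\epsilon)\|}{nd}.$$

Put $\beta^o=\beta$ when the equation does not have a unique solution in the ball. Then $\beta^o$ is a function of $(\epsilon,X_S)$ alone.

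The law of $X_S$ is invariant under right multiplication by orthogonal matrices, so $\beta^o-\beta$ is spherically symmetric. If $k\to\infty$, its norm is at most $(\sigma+o_P(1))\sqrt{k/n}$, and a uniform direction has supremum norm $(1+o_P(1))\sqrt{2\log k/k}$. If $k$ is bounded, its norm is $O_P(n^{-1/2})$. Arguing along subsequences, in all cases

$$\|\beta^o-\beta\|_\infty\le\sigma\sqrt{2\log k/n}+o_P(t_n). \tag{13}$$

Given $(\epsilon,X_S)$, the variables $X_j^\top\Psi(Y-X\beta^o)$, $j\notin S$, are centred Gaussian with variance $nv_n(Y-X\beta^o)$. By (5),

$$\max_{j\notin S}|T(\beta^o)_j|\le(\sigma+o_P(1))\sqrt{2\log M/n}. \tag{14}$$

*The iteration.* Put $\theta=1/(3l)$. Call a vector $z$ separated if $|z_j|\ge(1+\theta)\lambda$ on $S$ and $|z_j|\le(1-\theta)\lambda$ outside $S$. By (6), (13) and (14), w.h.p. both $\beta$ and $T(\beta^o)$ are separated, and $T(\beta^o)_S=\beta^o$ has the signs of $\beta$.

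Let $z$ be separated. A coordinate wrongly kept or wrongly removed by $H_\lambda(z+e)$ has $|e_j|\ge\theta\lambda$, and its error is at most $\lambda+|e_j|$. Therefore

$$\|H_\lambda(z+e)-z_S\|\le(1+1/\theta)\,\|e_A\|,\qquad A=S\cup\operatorname{supp}H_\lambda(z+e). \tag{15}$$

First take $z=\beta$ and $e=\tilde\beta-\beta$. The vector $b^0$ has at most $\|e\|^2/\lambda^2=o_P(m_n)$ false variables. So w.h.p. $b^0\in\mathcal N$ and $\|b^0-\beta^o\|\le w_n/2$.

Next suppose that $b^i\in\mathcal N$ and $\|b^i-\beta^o\|\le2^{-i-1}w_n$. Take $z=T(\beta^o)$ and $e=T(b^i)-T(\beta^o)$. If $b^{i+1}$ had $m_n$ or more false variables, (12) would give $\theta\lambda\sqrt{m_n}\le\eta_nw_n$. This is impossible, since the left side is of order $\sqrt{w_n}$. Hence (12) applies to the set $A$ in (15), and the induction hypothesis holds for $i+1$.

The last iterate is thus within $1/n<\lambda$ of $\beta^o$. The nonzero coordinates of both vectors have modulus at least $\lambda$, so their supports and signs agree. ∎

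### 3.2 Study of the weighted Lasso

Suppose now that $R=0$ and that the errors are centred, with a continuous positive spectral density $f$. Write $\langle\cdot\rangle$ for the average over $[-\pi,\pi]$, and normalize $f$ so that $\langle f\rangle=\operatorname{Var}\epsilon_0$. Put

$$\mathcal J_W=1/\langle gf\rangle\ \text{ for }W=I,\qquad \mathcal J_W=\langle g/f\rangle\ \text{ for }W=\Sigma_n^{-1}.$$

**Theorem 3.2.** *(i) Let $\beta=a\mathbf 1_S$. The probability that (2) recovers the signs of $\beta$ for some $\lambda>0$ tends to one if $\liminf a^2/t_n^2>1/\mathcal J_W$. It tends to zero if $\limsup a^2/t_n^2<1/\mathcal J_W$.*

*(ii) We have $\mathcal J\ge\langle g/f\rangle$, with equality if and only if the error process is Gaussian.*

**Proof.** (i) We first note that

$$\tfrac1n\operatorname{tr}(W\Gamma)\to d,\qquad \tfrac1n\epsilon^\top W\Gamma W\epsilon\xrightarrow{P}v,$$

where $(d,v)=(1,\langle gf\rangle)$ for $W=I$, and $d=v=\langle g/f\rangle$ for $W=\Sigma_n^{-1}$. Indeed, these matrices can be approximated by banded Toeplitz matrices in the norm $n^{-1/2}\|\cdot\|_{HS}$, see [17]. The ergodic theorem applies to the banded forms, and a symmetric remainder $D$ satisfies $\mathbb E|\epsilon^\top D\epsilon|\le\sqrt n\,\|D\|_{HS}\max f$. In both cases $\mathcal J_W=d^2/v$.

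Let $G=X_S^\top WX_S/n$, and let $\beta^o$ be the weighted least squares estimate on $S$. As in [27], the Karush–Kuhn–Tucker conditions for sign recovery are

$$\beta^o-\lambda G^{-1}\mathbf 1>0,\qquad |A_j+\lambda B_j|\le\lambda\quad(j\notin S),$$

where $A_j=X_j^\top W(Y-X\beta^o)/n$ and $B_j=X_j^\top WX_SG^{-1}\mathbf 1/n$. Strict inequalities imply uniqueness.

The Hanson–Wright inequality on a net gives $\|G-\mathbb EG\|=O_P(\sqrt{k/n})$. Given $(\epsilon,X_S)$, the pairs $(A_j,B_j)$ are independent and Gaussian. Hence

$$\max_j|A_j|=(1+o_P(1))\sqrt{2v\log M/n},\qquad \max_j|B_j|=O_P\big(\sqrt{k\log M/n}\big)=o_P(1).$$

The component of $G^{-1}\mathbf 1$ orthogonal to $\mathbf 1$ has norm $O_P(k/\sqrt n)$ and a uniform direction in $\mathbf 1^\perp$. So $\|G^{-1}\mathbf 1-\mathbf 1/d\|_\infty=o_P(1)$. By spherical symmetry, as for (13),

$$\min_{j\in S}\beta_j^o=a-\sqrt{2\log k/(n\mathcal J_W)}+o_P(t_n).$$

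Up to negligible terms, the conditions therefore read

$$\sqrt{\frac{2\log M}{n\mathcal J_W}}\le\frac\lambda d<a-\sqrt{\frac{2\log k}{n\mathcal J_W}},$$

which proves (i).

(ii) Let $\xi^{\rm lin}$ be the process obtained from $\epsilon$ by the linear filter $1/f$. It spans the same closed linear space as $\epsilon$. It satisfies $\mathbb E\,\xi^{\rm lin}_s\epsilon_t=\mathbf 1\{s=t\}$ and $v(\xi^{\rm lin})=\langle g/f\rangle$, where $v$ is extended to $L^2$ by continuity.

If $\mathcal J<\infty$, the score $\xi$ of Lemma B.1 also satisfies $\mathbb E\,\xi_s\epsilon_t=\mathbf 1\{s=t\}$, by truncation. So $\xi^{\rm lin}$ is its linear projection, and

$$\mathcal J=\langle g/f\rangle+v(\xi-\xi^{\rm lin}).$$

Equality in (ii) thus holds exactly when $\mathbb E\,\partial_t\psi=\mathbb E\,\xi_t^{\rm lin}\psi$ for all $t$ and all $\psi\in\mathcal C$. Equivalently, $\psi-\sum_s(\mathbb E\,\partial_s\psi)\epsilon_s$ is orthogonal to every $\epsilon_t$. This is Stein's identity, which characterizes the Gaussian law. ∎

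### 3.3 Illustrative examples

We take $\Gamma=I$ in both examples.

**AR(1) errors.** Let $\epsilon_t=\rho\epsilon_{t-1}+\eta_t$ with $|\rho|<1$. Suppose the innovations are independent and centred, with density $\varphi$, variance $\sigma^2$ and finite Fisher information $J$. The score is $\xi_t=s(\eta_t)-\rho s(\eta_{t+1})$, where $s=-\varphi'/\varphi$. For $R=0$ the thresholds are as follows.

| Method | Critical value of $a^2/t_n^2$ |
|---|---|
| Lasso | $\sigma^2/(1-\rho^2)$ |
| Weighted Lasso, $\Sigma_n$ known | $\sigma^2/(1+\rho^2)$ |
| Best selector, law known or unknown | $1/\{J(1+\rho^2)\}$ |

Strong autocorrelation ruins the ordinary Lasso, but it makes the selection problem itself easier.

**Uncorrelated errors.** Let $\epsilon_t$ be a Gaussian AR(1) process with variance one and coefficient $\rho$, multiplied by independent fair signs. Then $\Sigma_n=I$ and each $\epsilon_t$ is standard normal. Both versions of (2) have threshold $t_n$.

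Take $\psi=\chi(y_0,y_1)\,y_0(y_0^2-y_1^2)$, where $\chi\ge0$ is a smooth cutoff equal to one near the origin. As $\rho\to1$, we have $v(\psi)\to0$ while $d(\psi)$ tends to a positive limit. So $\mathcal J\to\infty$. The weighted Lasso can therefore need an arbitrarily large multiple of the necessary signal, even when the marginal law is Gaussian.

## 4 Conclusion

Theorems 2.1 and 3.1 establish the threshold (3) and show that it is the same for known and unknown error laws. Both terms matter. For independent standard normal errors, $\Gamma=I$, $R>0$ and $\log k/\log M\to\vartheta$, they give

$$ka_*^2\to\max\Big\{2R\,\frac{1+\sqrt\vartheta}{1-\sqrt\vartheta},\ e^{2R}-1\Big\}.$$

Theorem 3.2 shows that, for $R=0$, weighting by $\Sigma_n^{-1}$ extracts all the available information exactly when the errors are Gaussian.

The results also cover stationary errors that are not ergodic. Let $R=0$ and $a=xt_n$, and let $\mathcal J$ be the information rate of the random ergodic component. Apply Proposition 2.1 and Theorem 3.1 to each component and integrate. The minimax probability of correct selection then converges to $\mathbb P(x^2\mathcal J>1)$, provided $\mathbb P(x^2\mathcal J=1)=0$.

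The results have the following limits. The design has independent Gaussian columns with known $\Gamma$, and the selector uses $k$ and $a$. Convergence is proved for each error law, with no rate that is uniform over laws. When $R>0$, Step 1 is an exhaustive search, and we make no claim about efficient computation in that regime.

## Appendix A

**Concentration inequalities for the design**

Let $\mathcal K(w)=\{u\in\mathbb R^M:\ \|u\|\le1,\ \|u_{S^c}\|_1\le w\sqrt{n/\log M}\}$.

**Lemma A.1.** *Let $w_n\to0$ and $\mathcal K=\mathcal K(w_n)$. Let $\Phi:\mathbb R^n\to\mathbb R$ be $Cn^{-1/2}$-Lipschitz, and let $D$ be an $n\times n$ matrix with $\|D\|\le C$. Both may depend on $\epsilon$. Then*

*(i)* $\ \sup_{u\in\mathcal K}\big|\Phi(Xu)-\mathbb E[\Phi(Xu)\mid\epsilon]\big|=o_P(1)$;

*(ii)* $\ \sup_{u_1,u_2\in\mathcal K}\big|(Xu_1)^\top DXu_2-u_1^\top u_2\operatorname{tr}(\Gamma D)\big|=o_P(n)$.

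**Proof.** We condition on $\epsilon$ and use standard Gaussian inequalities, see [26]. The Gaussian width of $\mathcal K$ is at most $\sqrt k+Cw_n\sqrt n=o(\sqrt n)$. By Sudakov's inequality, for fixed $\eta>0$ the set $\mathcal K$ has an $\eta$-net with $e^{o(n)}$ points.

At fixed points, a deviation of fixed positive size in (i), or of order $n$ in (ii), has probability at most $2e^{-n/C}$. This follows from Gaussian concentration and from the Hanson–Wright inequality, respectively. So both claims hold on the net.

Chevet's inequality gives, for any bounded set $\mathcal T$,

$$\mathbb E\sup_{u\in\mathcal T}\|Xu\|\le C\sqrt{g_+}\,\big(\sqrt n\,\operatorname{rad}(\mathcal T)+\operatorname{width}(\mathcal T)\big).$$

Apply it to $\mathcal K$ and to $\{u\in2\mathcal K:\|u\|\le\eta\}$. Passing from the net to $\mathcal K$ then costs $O_P(\eta)$ in (i) and $O_P(\eta n)$ in (ii), with constants free of $\eta$. Let $\eta\to0$. ∎

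**Lemma A.2.** *In the setting of Proposition 3.3, inequality (12) holds w.h.p. for some $\eta_n\to0$.*

**Proof.** A vector of norm at most one, with at most $2m_n$ nonzero entries outside $S$, belongs to $\mathcal K=\mathcal K(\sqrt{2w_n})$. By Lemma A.1(ii), w.h.p. $\|Xu\|\le2\sqrt n$ on $\mathcal K$.

At a point of the segment from $b$ to $b'$, the Jacobian of $T$ is $I-X^\top D\Psi(\epsilon+z)X/(n\hat d)$, for some $z$ with $\|z\|\le2w_n\sqrt n$. Since $\hat d\to d>0$ in probability, it suffices to show that

$$\tfrac1n(Xu_1)^\top D\Psi(\epsilon+z)Xu_2=d\,u_1^\top u_2+o_P(1),$$

uniformly over $u_1,u_2\in\mathcal K$ and over such $z$. For $z=0$ this follows from Lemma A.1(ii) and (5).

The matrix $D\Psi(\epsilon+z)-D\Psi(\epsilon)$ has fixed bandwidth. Its entries in row $t$ are bounded by $C\min\{1,\|(z_s)_{|s-t|\le m}\|\}$. Hence, for every $K>0$,

$$\big|x^\top\big(D\Psi(\epsilon+z)-D\Psi(\epsilon)\big)y\big|\le C\|y\|\,\big(\|(|x|-K)_+\|+K\|z\|\big),$$

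where $(|x|-K)_+$ is taken coordinatewise. By Lemma A.1(i),

$$\sup_{u\in\mathcal K}n^{-1/2}\|(|Xu|-K)_+\|\le\big(\mathbb E(|Z_0|-K)_+^2\big)^{1/2}+o_P(1).$$

Let $n\to\infty$ and then $K\to\infty$. ∎

## Appendix B

**Results leading to Proposition 2.1**

**Lemma B.1.** *If $\mathcal J<\infty$, there is a square integrable function $\xi_0$ of the error process whose shifts satisfy $\mathbb E\,\partial_t\psi(\epsilon)=\mathbb E\,\xi_t\psi(\epsilon)$ for all $t$ and all $\psi\in\mathcal C$. Moreover $\mathcal J=v(\xi)$. With $\xi=(\xi_1,\dots,\xi_n)^\top$, we have $\xi^\top\Gamma\xi/n\to\mathcal J$ in $L^1$.*

**Proof.** We have $d(\psi)^2\le\mathcal Jg_+\mathbb E\psi_0^2$ on $\mathcal C$. When $v(\psi)=0$, this follows by adding a small constant to $\psi$.

By Wiener's lemma, the Fourier coefficients $\tilde\gamma(t)$ of $1/g$ are summable. By stationarity, $\mathbb E\,\partial_0\psi=\sum_t\tilde\gamma(t)\,d(\psi_t)$. Thus $\psi\mapsto\mathbb E\,\partial_0\psi$ is bounded in $L^2$, and the Riesz theorem gives $\xi_0$.

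Now $d(\psi)$ is the inner product of $\xi_0$ and $\psi$ for the norm $\sqrt v$. This norm is equivalent to the $L^2$ norm, and $\mathcal C$ is dense, so $\mathcal J=v(\xi)$. The last claim follows from the $L^1$ ergodic theorem at each lag and the summability of $\gamma$. ∎

**Lemma B.2.** *Suppose that $\mathcal J<\infty$ and $\mu^2=na^2\mathcal J\to\infty$. Fix $x_1,x_2\ge0$ with $x_1+x_2=1$. For each $n$ there are:*

- *a positive density $p$ on $\mathbb R^n$, within $1/n$ of the law of $\epsilon$ in total variation;*
- *a law $Q$ of a triple $(y,u,v)$, with first marginal $p$ and with a density $F$ relative to $p\otimes N(0,\Gamma)^{\otimes2}$.*

*Let $F_1$ and $F_2$ be the corresponding densities of $(y,u)$ and $(y,v)$. Then, under $Q$,*

$$\log F_i\le\tfrac12x_i^2\mu^2+o_P(\mu^2),\qquad \log F\le\tfrac12(x_1^2+x_2^2)\mu^2+o_P(\mu^2),$$

$$\log p(y+au+av)-\log p(y)=O_P(\mu).$$

*If $x_1=0$, then $F_1\equiv1$.*

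**Remark.** The stationary Langevin diffusion is known to approximate the coupling of a law with itself that has least entropy relative to Brownian motion, see [2]. Here we divide its drift between two Brownian motions, which play the roles of the two exchanged columns.

**Proof.** *Smoothing.* By Lemma B.1, the first distributional derivatives of the law of $(\epsilon_1,\dots,\epsilon_n)$ are finite measures. That law is therefore absolutely continuous. So for small enough $\sigma_n>0$, the density $p$ of $\epsilon'=\epsilon+\sigma_nN(0,I)$ is within $1/n$ of it. This density is smooth and positive, and it vanishes at infinity.

We have $\nabla\log p(y)=\mathbb E[\epsilon-y\mid\epsilon'=y]/\sigma_n^2$. By Jensen's inequality,

$$\mathbb E\big[\|\epsilon-y\|^2\,\big|\,\epsilon'=y\big]\le-2\sigma_n^2\log\mathbb E\,e^{-\|\epsilon-y\|^2/(2\sigma_n^2)}\le C_n(1+\|y\|^2).$$

So $\nabla\log p$ grows at most linearly.

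Integration by parts and Lemma B.1 also give $\nabla\log p(\epsilon')=-\mathbb E[\xi\mid\epsilon']$. Put $J=(\nabla\log p)^\top\Gamma\,\nabla\log p$. By Jensen's inequality and Lemma B.1,

$$\mathbb E\big(J(\epsilon')-n\mathcal J\big)_+\le\mathbb E\big(\xi^\top\Gamma\xi-n\mathcal J\big)_+=o(n). \tag{16}$$

*The coupling.* Let $y\sim p$, and let $B^1,B^2$ be independent Brownian motions in $\mathbb R^n$, independent of $y$. Solve, for $i=1,2$ and $0\le s\le1$,

$$dU^i_s=x_i\,a\,\Gamma\,\nabla\log p(y_s)\,ds+\Gamma^{1/2}dB^i_s,\qquad U_0^i=0,\qquad y_s=y+a(U^1_s+U^2_s).$$

The drift is smooth with linear growth, so there is a unique solution and it does not explode. Let $Q$ be the law of $(y,U_1^1,U_1^2)$. If $x_1=0$, then $U_1^1$ is $N(0,\Gamma)$ and independent of $y$, so $F_1\equiv1$.

Because $x_1+x_2=1$, the process $y_s$ has generator $a^2p^{-1}\operatorname{div}(p\,\Gamma\nabla\,\cdot\,)$. It is therefore stationary and reversible with law $p$, see [3]. By (16), the variable $A=a^2\int_0^1J(y_s)\,ds$ satisfies

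$$\mathbb E(A-\mu^2)_+=o(\mu^2),\qquad \mathbb EA=O(\mu^2).$$

*The densities.* Define

$$\Lambda_i=\exp\Big\{x_i\,a\int_0^1\nabla\log p(y_s)^\top\Gamma^{1/2}dB_s^i+\tfrac12x_i^2A\Big\}.$$

The first term in the exponent has second moment at most $\mathbb EA$. Hence $\log\Lambda_i\le\frac12x_i^2\mu^2+o_P(\mu^2)$.

Girsanov's theorem applies conditionally on $y$, by the linear growth condition, see [20, Corollary 3.5.16]. Weighting by $1/\Lambda_i$ removes the drift of $U^i$. Under the weighted measure, $(y,U^i_1)$ has law $p\otimes N(0,\Gamma)$. Weighting by $1/(\Lambda_1\Lambda_2)$ removes both drifts. Thus the densities exist, and

$$\mathbb E\,\frac{F_i}{\Lambda_i}=1,\qquad \mathbb E\,\frac{F}{\Lambda_1\Lambda_2}=1 .$$

Markov's inequality gives $\log F_i\le\log\Lambda_i+O_P(1)$ and $\log F\le\log\Lambda_1+\log\Lambda_2+O_P(1)$. This proves the bounds on the densities.

*The likelihood ratio.* For smooth compactly supported $\phi$, reversibility, the spectral theorem and the inequality $1-e^{-x}\le x$ give

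$$\mathbb E\big(\phi(y_1)-\phi(y_0)\big)^2\le2a^2\int(\nabla\phi)^\top\Gamma\,\nabla\phi\ p .$$

Apply this to $\phi=\chi_K(\log p)$, where $\chi_K$ is smooth, $0\le\chi_K'\le1$, $\chi_K$ is the identity on $[-K,\infty)$, and $\chi_K$ is constant below $-K-1$. Up to an additive constant, this $\phi$ has compact support. Letting $K\to\infty$, Fatou's lemma yields

$$\mathbb E\big(\log p(y_1)-\log p(y_0)\big)^2\le2\,\mathbb EA=O(\mu^2). \qquad ∎$$
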